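\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\viol}{\mathrm{viol}}

\begin{document}

\title{Generalized Stable Matching in Arbitrary Networks\\ in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks in which matched nodes split the weight of the edge between them, and the payoff of a node is an arbitrary continuous, strictly increasing, partner-dependent function of its share. Mani, Ozdaglar and Pentland gave a finite algorithm that finds a stable weighted matching when the network is bipartite and each node has at most one partner. We allow any network and any node capacities, so that a stable weighted matching need not exist. We give a deterministic algorithm that decides exactly whether one exists and finds one if it does. Otherwise it finds a smallest change of capacities that restores existence. The algorithm works with exact real numbers. It evaluates the payoff frontiers of the edges, and it solves at most one monotone equation in one variable per edge. Its number of steps is polynomial in the number of nodes, whatever the payoffs are. We show that the equations cannot be replaced by any bounded number of evaluations. For rational piecewise linear payoffs the algorithm runs in strongly polynomial time.
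\end{abstract}

\section{Introduction}

This paper is about the following problem. The nodes of a network $S=(X,E)$ form partnerships along edges, and node $i$ can have at most $b_i$ partners. Two partners divide the weight of their edge. What a share is worth to a node depends on the partner, and is continuous and strictly increasing in the share. The outcome is stable if no unused edge can be divided so that both of its ends would like to take it. We want to know whether a stable outcome exists, and to find one.

When payoffs are equal to shares, linear programming gives the answer. A stable outcome exists exactly when
\[
\max\Big\{\sum_{e\in E}w(e)\mu_e \;:\; \sum_{e\ni i}\mu_e\le b_i\ \ \forall i\in X,\quad 0\le\mu\le1\Big\}
\]
has an integral optimal solution \cite{KT,BKPW}. This always happens in a bipartite network \cite{SS}, and it can fail in a triangle. The least reduction of capacities that restores existence can be computed in polynomial time \cite{KS,SV}. There are parallel results for strict ordinal preferences with nothing to divide \cite{Irving,IS,Tan,GM}.

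For general payoffs this linear program is not available. In bipartite networks with unit capacities, existence goes back to \cite{CK,Quinzii}; see also \cite{DG}. The main theorem of Mani, Ozdaglar and Pentland \cite{MOP} is that an extension of the Hungarian method reaches a stable outcome of such a network after finitely many iterations. Alaei, Jain and Malekian \cite{AJM} give a different exact method. Both methods recurse on smaller markets, and neither comes with a polynomial bound. For two-sided markets with piecewise linear payoffs, there are a finite algorithm \cite{AG}, approximation schemes \cite{ABR}, and the polynomial-time algorithms reported in \cite{DHW,BEF}.

The closest work on non-bipartite networks is that of Alkan and Tuncay \cite{AT}. For unit capacities they show that an equilibrium with half-partnerships always exists, and that either all equilibria are stable or none is. They also give a market procedure that reaches an equilibrium in a bounded number of steps. To our knowledge, no bound polynomial in the size of the network was known for general payoffs. Approximate fixed point methods, including the recent polynomial one for $\ell_1$-contractions \cite{L1}, have a cost that depends on the precision, and no fixed precision is enough to decide existence (Proposition~\ref{prop:necessary}).

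We improve the theorem of \cite{MOP} in three ways, all contained in Theorem~\ref{thm:main}.
\begin{itemize}
\item The network and the capacities are arbitrary. The algorithm decides whether a stable weighted matching exists and constructs one if so.
\item The number of steps is polynomial in the number of nodes. No smoothness, convexity or bound on slopes is assumed. As in \cite{MOP}, the payoff frontier of an edge can be evaluated exactly. In addition, the algorithm solves at most $|E|$ equations $t=F(t)$, where $F$ is the decreasing function obtained by composing the frontiers around an odd cycle. For rational piecewise linear payoffs the whole algorithm is strongly polynomial.
\item If there is no stable weighted matching, the algorithm finds a smallest total change of capacities after which there is one. With unit capacities this is a smallest set of nodes to delete.
\end{itemize}

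The proof has two parts. The first finds the least equilibrium offer of a node in a bipartite network. Instead of moving offers, it attaches a label to every possible offer of every node. A local update makes the labels nearly stationary in polynomially many rounds, and a convexity argument shows that the label of the chosen node then changes sign exactly at the required offer. The second part uses this procedure to remove the odd cycles of a general network, one edge at a time.

Several ingredients are borrowed. Lemma~\ref{lem:exchange} is a quantitative form of the decomposition lemma of Demange and Gale \cite{DG}. Rounding along alternating paths and passing to the bipartite double cover are standard \cite{Schrijver}. The label update resembles local algorithms for fractional matching such as \cite{AZM}. Keeping a monotone function small by rounding its values is a device from approximate counting \cite{SVV}. Locating a variable relative to critical values with a feasibility test is familiar from algorithms for two-variable linear inequalities \cite{Megiddo,HN}.

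Section 2 sets up the model and proves the basic facts about offers. Section 3 introduces label profiles and treats bipartite networks. Section 4 gives the algorithm for arbitrary networks and proves the main theorem.

\section{Setup}

We first describe the model, and then restate stability as a condition on one number per node.

\subsection{Network and Payoffs}

A {\bf network} is a finite simple graph $S=(X,E)$ with $n$ nodes and $m$ edges. The input network is assumed to have no isolated nodes. We write $Nbr(i)$ for the set of neighbors of $i$.

Each edge $e=\{i,j\}$ has a {\bf weight} $w(e)>0$. A {\bf split} of $e$ is a pair $s_i,s_j\ge0$ with $s_i+s_j=w(e)$. It gives the {\bf payoffs} $u_i(j,s_i)$ and $u_j(i,s_j)$. Each $u_i(j,\cdot)$ is continuous and strictly increasing, with $u_i(j,0)=0$.

Following \cite{MOP}, we describe the frontier of an edge by its {\bf pareto payoff function}
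\[
v_{ij}(t)=u_j\big(i,\;w(e)-u_i^{-1}(j,t)\big),
\]
which is the payoff of $j$ when the payoff of $i$ is $t$. We extend it to $\mathbb R$ with slope $-1$ on both sides. Then $v_{ij}$ is a decreasing homeomorphism of $\mathbb R$ with inverse $v_{ji}$. The pair $(t,v_{ij}(t))$ comes from a split exactly when both entries are nonnegative, and we specify splits by such pairs. Let $W$ be one more than the largest of the numbers $v_{ij}(0)$. Then $v_{ij}(W)<0$ for all adjacent $i,j$.

The algorithm can compare real numbers and do arithmetic on them. It accesses the payoffs in two ways.
\begin{itemize}
\item An {\bf evaluation} returns $v_{ij}(t)$ for given $i,j,t$.
\item A {\bf cycle query} takes an odd cycle and returns numbers $y_i$, one for each of its nodes, such that $y_j=v_{ij}(y_i)$ on every edge of the cycle.
\end{itemize}
The answer to a cycle query exists and is unique, since the composition of the functions around an odd cycle is continuous and decreasing and so has exactly one fixed point.

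\subsection{Matching}

Let $b\in\mathbb Z_{\ge0}^X$ be a vector of {\bf capacities}. A {\bf matching} is a set $M\subseteq E$ with at most $b_i$ edges at each node $i$. A {\bf weighted matching} is a matching together with a split of each of its edges.

The {\bf reservation payoff} $r_i$ of node $i$ is $0$ if $i$ has fewer than $b_i$ partners. It is the least payoff that $i$ gets from one of its edges if $i$ has $b_i>0$ partners, and it is $W$ if $b_i=0$. A weighted matching is {\bf stable} if no edge $\{i,j\}\notin M$ has a split that gives $i$ more than $r_i$ and gives $j$ more than $r_j$. The setting of \cite{MOP} is that of a bipartite network with all $b_i=1$.

The {\bf instability} of $(S,b)$ is
\[
\gamma(S,b)=\min\big\{\|b-b'\|_1 : b'\in\mathbb Z_{\ge0}^X\text{ and there is a stable weighted matching for }b'\big\}.
\]
It is finite because $b'=0$ qualifies. It is zero exactly when there is a stable weighted matching for $b$.

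\subsection{Offers}

An {\bf offer profile} is a vector $x\in\mathbb R^X$. At $x$, an edge $\{i,j\}$ is {\bf profitable} if $x_j<v_{ij}(x_i)$, {\bf tight} if $x_j=v_{ij}(x_i)$, and {\bf unprofitable} if $x_j>v_{ij}(x_i)$. These notions do not depend on the order of $i$ and $j$. A vector $\mu\in[0,1]^E$ is {\bf compatible} with $x$ if it is $1$ on profitable edges and $0$ on unprofitable edges. We write $d_\mu(i)=\sum_{e\ni i}\mu_e$, and we identify a set of edges with its characteristic vector.

A {\bf box} is a set $Q=\prod_{i\in X}[l_i,h_i]$ with $l_i\le h_i$. For $x\in Q$ and $c\in\mathbb R^X$, the {\bf violation} of $\mu$ is
\[
\viol_{Q,c}(x,\mu)=\sum_{i:\,x_i>l_i}\big(c_i-d_\mu(i)\big)^+ +\sum_{i:\,x_i<h_i}\big(d_\mu(i)-c_i\big)^+ .
\]
The pair $(x,\mu)$ is an {\bf equilibrium} for $(Q,c)$ if $x\in Q$, $\mu$ is compatible with $x$, and the violation is zero. The last condition says that
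\begin{equation}\label{eq:eq}
x_i>l_i\ \Rightarrow\ d_\mu(i)\ge c_i,\qquad\qquad x_i<h_i\ \Rightarrow\ d_\mu(i)\le c_i .
\end{equation}
Let $\Eq(S,Q,c)$ be the set of offer profiles that occur in equilibria. Let $Q_0=[0,W]^X$.

\begin{Lemma}\label{lem:stable}
Let $b\in\mathbb Z_{\ge0}^X$. A set $M\subseteq E$ is the edge set of a stable weighted matching for $b$ if and only if $(x,M)$ is an equilibrium for $(Q_0,b)$ for some $x$. Given $x$ and $M$, the splits are found with one evaluation per edge of $M$.
\end{Lemma}

\begin{proof}
Take a stable weighted matching and let $x=r$. Condition \eqref{eq:eq} holds by the definition of $r$. An edge of $M$ gives both of its ends at least their reservation payoffs, so it is not unprofitable. If an edge $\{i,j\}\notin M$ were profitable, some $t$ slightly above $r_i$ would have $v_{ij}(t)>r_j$, contrary to stability.

Conversely, let $(x,M)$ be an equilibrium. If $x_i=W$, every edge at $i$ is unprofitable. Together with \eqref{eq:eq}, this shows that $M$ is a matching and that $i$ has $b_i$ partners whenever $x_i>0$. On each edge $\{i,j\}\in M$, with its ends in either order, give $i$ the payoff $x_i$ and give $j$ the payoff $v_{ij}(x_i)\ge x_j\ge0$. Then $r\ge x$. On an edge $\{i,j\}\notin M$, a payoff $t>r_i$ for $i$ leaves $j$ with $v_{ij}(t)<v_{ij}(x_i)\le x_j\le r_j$.
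\end{proof}

\begin{Lemma}\label{lem:exist}
An equilibrium exists for every network, every box $Q$ and every $c\in\mathbb R^X$.
\end{Lemma}

\begin{proof}
Let $\pi$ be the coordinatewise projection onto $Q$, and let $C(x)$ be the set of vectors compatible with $x$. The correspondence $(x,\mu)\mapsto\{\pi(x+d_\mu-c)\}\times C(x)$ on $Q\times[0,1]^E$ has nonempty convex values. Its graph is closed, because being profitable and being unprofitable are open conditions. By Kakutani's theorem it has a fixed point, and $x=\pi(x+d_\mu-c)$ is equivalent to \eqref{eq:eq}.
\end{proof}

Call an edge {\bf fractional} for $\mu$ if $0<\mu_e<1$.

\begin{Lemma}\label{lem:round}
Assume that $c$ is integral, that $\mu$ is compatible with $x\in Q$, and that the fractional edges of $\mu$ form a bipartite graph. Then some integral $\nu$ compatible with $x$ has $\viol_{Q,c}(x,\nu)\le\viol_{Q,c}(x,\mu)$.
\end{Lemma}

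\begin{proof}
Fractional edges are tight, so changing their values preserves compatibility. If there are any, they contain an even cycle or a path whose two end nodes each meet only one fractional edge. Add $\tau$ and $-\tau$ alternately along this cycle or path. Only the degrees of the end nodes of the path can change. As long as all edge values stay in $[0,1]$, each of these degrees stays between two consecutive integers, so the violation is an affine function of $\tau$. Move $\tau$ in a direction in which the violation does not increase, until some edge becomes integral. Then repeat.
\end{proof}

\begin{Lemma}\label{lem:exchange}
Let $Q'\subseteq Q$ be boxes. Let $(x,\mu)$ be an equilibrium for $(Q',c)$, and let $(x',\mu')$ be an equilibrium for $(Q,c')$ with $x'\in Q'$. Then some $\nu$ compatible with $x$ has
\[
\viol_{Q,c}(x,\nu)\le\|c-c'\|_1 .
\]
If $\mu'$ is integral, $\nu$ can be chosen so that its fractional edges form a bipartite graph.
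\end{Lemma}

\begin{proof}
Let $\sigma_i\in\{-1,0,1\}$ be the sign of $x'_i-x_i$, and consider an edge $e=\{i,j\}$. Suppose that $\sigma_i+\sigma_j>0$. Then $x'\ge x$ at both ends, with strict inequality at one of them at least. If $\mu'_e>0$, the edge is not unprofitable at $x'$, so it is profitable at $x$ and $\mu_e=1$. Thus $\mu_e\ge\mu'_e$. In the same way, $\sigma_i+\sigma_j<0$ implies $\mu_e\le\mu'_e$.

Both profiles lie in both boxes, so \eqref{eq:eq} gives $\sigma_i(d_\mu(i)-c_i)\le0$ and $\sigma_i(c'_i-d_{\mu'}(i))\le0$ for all $i$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{e=\{i,j\}}|\mu_e-\mu'_e|\,|\sigma_i+\sigma_j|
=\sum_i\sigma_i\big(d_\mu(i)-d_{\mu'}(i)\big)
\le\sum_{i:\,\sigma_i\ne0}\big(|c_i-c'_i|-|d_\mu(i)-c_i|\big).
\end{equation}

Put $\nu_e=\mu'_e$ in two cases: when $\sigma_i=\sigma_j=0$, and when $\sigma_i+\sigma_j\ne0$ and $e$ is fractional for $\mu$. Put $\nu_e=\mu_e$ otherwise. In the first case $x$ and $x'$ agree on $e$, and in the second case $e$ is tight at $x$. So $\nu$ is compatible with $x$. If $\mu'$ is integral, every fractional edge of $\nu$ joins a node of sign $1$ to a node of sign $-1$. Moreover,
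\begin{equation}\label{eq:hybrid}
\sum_{i:\,\sigma_i\ne0}|d_\nu(i)-d_\mu(i)|+\sum_{i:\,\sigma_i=0}|d_\nu(i)-d_{\mu'}(i)|\le\Gamma .
\end{equation}
Indeed, an edge with $\sigma_i+\sigma_j=0$ contributes nothing to the left side. An edge with $|\sigma_i+\sigma_j|=1$ contributes at most $|\mu_e-\mu'_e|$, at just one of its ends. Any other edge contributes at most $2|\mu_e-\mu'_e|$.

A node with $\sigma_i\ne0$ contributes at most $|d_\nu(i)-d_\mu(i)|+|d_\mu(i)-c_i|$ to $\viol_{Q,c}(x,\nu)$. A node with $\sigma_i=0$ has $x_i=x'_i$, so it contributes at most $|d_\nu(i)-d_{\mu'}(i)|+|c_i-c'_i|$. Summing and using \eqref{eq:Gamma} and \eqref{eq:hybrid} proves the lemma.
\end{proof}

\subsection{Smaller Boxes and the Double Cover}

The {\bf double cover} $\widehat S$ is the bipartite network with two copies $i',i''$ of each node $i$ and two copies $\{i',j''\}$, $\{i'',j'\}$ of each edge $\{i,j\}$. The copies inherit the pareto payoff functions. A box $Q$ and a vector $c$ are copied to $\widehat Q=Q\times Q$ and $\widehat c=(c,c)$.

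\begin{Lemma}\label{lem:box}
Let $Q'\subseteq Q$ be boxes.
\begin{enumerate}
\item If $Q'$ meets $\Eq(S,Q,c)$, then $\Eq(S,Q',c)=\Eq(S,Q,c)\cap Q'$.
\item $Q'$ meets $\Eq(S,Q,c)$ if and only if $\widehat{Q'}$ meets $\Eq(\widehat S,\widehat Q,\widehat c)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In the first claim, the inclusion $\supseteq$ follows from \eqref{eq:eq}, and the inclusion $\subseteq$ is Lemma~\ref{lem:exchange} with $c'=c$.

For the second claim, note that for any box $Q$ we have $x\in\Eq(S,Q,c)$ if and only if $(x,x)\in\Eq(\widehat S,\widehat Q,\widehat c)$. In one direction we copy $\mu$, and in the other we average over the two copies of each edge. This proves the ``only if'' part. Now assume that $\widehat{Q'}$ meets $\Eq(\widehat S,\widehat Q,\widehat c)$. By Lemma~\ref{lem:exist} there is some $x\in\Eq(S,Q',c)$. Then $(x,x)$ lies in $\Eq(\widehat S,\widehat{Q'},\widehat c)$, and by the first claim it lies in $\Eq(\widehat S,\widehat Q,\widehat c)$. Hence $x\in\Eq(S,Q,c)$.
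\end{proof}

\section{Steady Label Profiles}

In this section $H$ is a bipartite network with $N\ge2$ nodes, $Q=\prod_i[l_i,h_i]$ is a box, and $c$ is a real vector indexed by the nodes. The first lemma shows how to compute a steady label profile, and the second relates such a profile to an arbitrary offer profile. The theorem at the end of the section combines them to find least equilibrium offers exactly. We set
\[
R=N^2,\qquad \varepsilon=\frac1{8N},\qquad g(z)=\min\{1,\max\{0,z\}\}.
\]

All step functions below have finitely many jumps, and we identify functions that differ at only finitely many points. We write $f(t-)$ and $f(t+)$ for the one-sided limits of $f$, and $\Delta f(t)=f(t+)-f(t-)$.

A {\bf label profile} $\varphi$ gives each node $i$ a nondecreasing step function $\varphi_i:\mathbb R\to[-R,R]$ that equals $-R$ to the left of $l_i$ and $R$ to the right of $h_i$. Informally, a high label $\varphi_i(t)$ says that $t$ is too much for $i$ to ask. The {\bf load} of $i$ at $t$ is
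\[
D^\varphi_i(t)=\sum_{j\in Nbr(i)}g\big(\varphi_i(t)+\varphi_j(v_{ij}(t))\big).
\]
The profile is {\bf steady} for $c$ if, for every $i$ and all but finitely many $t\in(l_i,h_i)$,
\begin{equation}\label{eq:steady}
\varphi_i(t)<R\ \Rightarrow\ D^\varphi_i(t)\ge c_i-\varepsilon,\qquad\qquad
\varphi_i(t)>-R\ \Rightarrow\ D^\varphi_i(t)\le c_i+\varepsilon .
\end{equation}

\begin{Lemma}\label{lem:compute}
A steady label profile can be computed with $O(N^{12}\log N)$ evaluations per edge and a number of comparisons and arithmetic operations polynomial in $N$.
\end{Lemma}

\begin{proof}
Let
\[
\theta=\frac1{16N^3},\qquad \delta=\frac1{2^{11}N^6},\qquad T=16N^4\lceil\log_2(256N^4)\rceil .
\]
Start with $\varphi^0_i=0$ on $(l_i,h_i)$. Given $\varphi=\varphi^s$ and $t\in(l_i,h_i)$, put
\begin{equation}\label{eq:update}
U_i(t)=\varphi_i(t)+\frac1N\big(c_i-\theta\varphi_i(t)-D^\varphi_i(t)\big).
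\end{equation}
To get $\varphi^{s+1}_i(t)$, project $U_i(t)$ onto $[-R,R]$ and round the result down to a multiple of $\delta$. Note that $R$ is a multiple of $\delta$. Outside $[l_i,h_i]$ the labels do not change. We show that $\varphi^{T+1}$ is steady.

View $U_i(t)$ as a function of the numbers $\varphi_i(t)$ and $\varphi_j(v_{ij}(t))$, $j\in Nbr(i)$. If these numbers change by $\xi_i$ and $\xi_j$, then $U_i(t)$ changes by
\[
\Big(1-\frac{\theta+\sum_j\lambda_j}{N}\Big)\xi_i-\sum_j\frac{\lambda_j}{N}\,\xi_j ,
\]
where the $\lambda_j\in[0,1]$ are difference quotients of $g$. The coefficient of $\xi_i$ is nonnegative, because $i$ has at most $N-1$ neighbors. This has two consequences.

First, as $t$ increases, $\varphi_i(t)$ does not decrease and $\varphi_j(v_{ij}(t))$ does not increase. So $U_i$ is nondecreasing, and $\varphi^{s+1}$ is again a label profile.

Second, the absolute values of the coefficients add up to $1-\theta/N$. Let $\rho_s$ be the distance between $\varphi^{s+1}$ and $\varphi^s$ in the supremum norm, ignoring finitely many points. Projection does not increase distances, and rounding increases them by at most $\delta$. So $\rho_{s+1}\le(1-\theta/N)\rho_s+\delta$, and
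\[
\rho_T\le2Re^{-T\theta/N}+\frac{\delta N}{\theta}\le\frac1{128N^2}+\frac1{128N^2}=\frac1{64N^2}.
\]

Write $\varphi=\varphi^T$ and $\psi=\varphi^{T+1}$. If $\psi_i(t)<R$, then $U_i(t)<\psi_i(t)+\delta\le\varphi_i(t)+\rho_T+\delta$, and \eqref{eq:update} gives
\[
D^\varphi_i(t)\ge c_i-\theta R-N(\rho_T+\delta).
\]
If $\psi_i(t)>-R$, then $U_i(t)\ge\psi_i(t)\ge\varphi_i(t)-\rho_T$, and \eqref{eq:update} gives
\[
D^\varphi_i(t)\le c_i+\theta R+N\rho_T.
\]
Also $|D^\psi_i-D^\varphi_i|\le2N\rho_T$. Since $\theta R+N(3\rho_T+\delta)\le\frac1{16N}+\frac1{16N}=\varepsilon$, the profile $\psi$ is steady.

It remains to count the steps. Each $\varphi^s_i$ is monotone and its values are multiples of $\delta$ in $[-R,R]$. So it has at most $2R/\delta=O(N^8)$ jumps, and we store it as a sorted list of jumps and values. The function $\varphi_i^{s+1}$ can jump only at $l_i$, at $h_i$, at a jump of $\varphi^s_i$, or at $v_{ji}(y)$ where $j\in Nbr(i)$ and $y$ is a jump of $\varphi^s_j$. We compute these points and sort them. On each interval between consecutive points, all the terms of \eqref{eq:update} can be read from the lists. We then discard the points at which the new function does not jump. Each of the $T+1=O(N^4\log N)$ rounds uses $O(N^8)$ evaluations per edge and polynomially many other operations.
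\end{proof}

\begin{Lemma}\label{lem:jump}
Let $A$ and $B$ be the two sides of $H$, in either order. Let $\varphi$ be steady for $c$, let $x\in Q$, and let $\mu$ be compatible with $x$. Define
\[
a_i=R-\varphi_i(x_i+)\quad(i\in A),\qquad\qquad a_j=R+\varphi_j(x_j-)\quad(j\in B).
\]
Then
\begin{equation}\label{eq:key}
\sum_{i\in A}\big(c_i-d_\mu(i)\big)a_i+\sum_{j\in B}\big(d_\mu(j)-c_j\big)a_j\le\frac{3R}8 .
\end{equation}
\end{Lemma}

\begin{proof}
The number $a_i$ is the sum of the jumps of $\varphi_i$ strictly to the right of $x_i$, and $a_j$ is the sum of the jumps of $\varphi_j$ strictly to the left of $x_j$. All these numbers lie in $[0,2R]$. We bound the finite sum
\[
I=\sum_{i\in A}\ \sum_{t>x_i}D^\varphi_i(t-)\,\Delta\varphi_i(t)\;-\;\sum_{j\in B}\ \sum_{y<x_j}D^\varphi_j(y+)\,\Delta\varphi_j(y)
\]
from below node by node, and from above edge by edge.

Suppose that $i\in A$ and that $\varphi_i$ jumps at $t>x_i$. Then $l_i<t\le h_i$ and $\varphi_i(t-)<R$, so $D^\varphi_i(t-)\ge c_i-\varepsilon$ by \eqref{eq:steady}. Suppose that $j\in B$ and that $\varphi_j$ jumps at $y<x_j$. Then $l_j\le y<h_j$ and $\varphi_j(y+)>-R$, so $D^\varphi_j(y+)\le c_j+\varepsilon$. Since $2RN\varepsilon=R/4$, we get
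\begin{equation}\label{eq:lower}
I\ge\sum_{i\in A}c_ia_i-\sum_{j\in B}c_ja_j-\frac R4 .
\end{equation}

Now fix an edge $e=\{i,j\}$ with $i\in A$ and $j\in B$, and put
\[
p(t)=\varphi_i(t),\qquad q(t)=\varphi_j(v_{ij}(t)),\qquad z=p+q,\qquad t_1=x_i,\qquad t_2=v_{ji}(x_j).
\]
The function $p$ is nondecreasing, $q$ is nonincreasing, and $z(t)=0$ for large $t$. Also $p(t_1+)=R-a_i$ and $q(t_2+)=a_j-R$. After the substitution $y=v_{ij}(t)$, which reverses order, the contribution of $e$ to $I$ is
\[
I_e=\sum_{t>t_1}g(z(t-))\,\Delta p(t)+\sum_{t>t_2}g(z(t-))\,\Delta q(t).
\]
Let $G$ be the antiderivative of $g$ with $G(0)=0$. It is convex, and $G(\zeta)\ge\max\{0,\zeta-\frac12\}$ for all $\zeta$. By convexity, $g(z(t-))\,\Delta z(t)\le G(z(t+))-G(z(t-))$. These differences telescope, so for every $\tau$,
\begin{equation}\label{eq:tele}
\sum_{t>\tau}g(z(t-))\,\Delta z(t)\le-G(z(\tau+))\le\min\big\{0,\ \tfrac12-z(\tau+)\big\}.
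\end{equation}

If $e$ is not profitable at $x$, then $t_2\le t_1$. In this case $I_e$ is the sum in \eqref{eq:tele} for $\tau=t_1$ plus the nonpositive terms $g(z(t-))\Delta q(t)$ with $t_2<t\le t_1$. Hence $I_e\le0$.

If $e$ is not unprofitable at $x$, then $t_1\le t_2$. In this case $I_e$ is the sum in \eqref{eq:tele} for $\tau=t_2$ plus the terms $g(z(t-))\Delta p(t)\le\Delta p(t)$ with $t_1<t\le t_2$. Hence
\[
I_e\le\tfrac12-z(t_2+)+p(t_2+)-p(t_1+)=\tfrac12+a_i-a_j .
\]

The first bound applies whenever $\mu_e<1$, and the second whenever $\mu_e>0$. Weighting them by $1-\mu_e$ and $\mu_e$ gives $I_e\le\frac12+\mu_e(a_i-a_j)$. The network $H$ has at most $N^2/4=R/4$ edges, so
\[
I\le\frac R8+\sum_{i\in A}d_\mu(i)a_i-\sum_{j\in B}d_\mu(j)a_j .
\]
Together with \eqref{eq:lower}, this is \eqref{eq:key}.
\end{proof}

A steady profile satisfies the degree constraints only approximately. The next theorem shows that it nevertheless determines an exact offer.

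\begin{Theorem}\label{thm:least}
Let $H$ be a bipartite network with $N$ nodes, $Q$ a box, $b$ an integer vector, and $k$ a node. Let $\mathbf 1_k$ be the unit vector of $k$, and let $\varphi$ be steady for $c=b+\frac12\mathbf 1_k$. Then $\varphi_k$ jumps from a negative value to a positive value at the point
\[
\min\{x_k: x\in\Eq(H,Q,b)\}.
\]
In particular, this {\bf least offer} of $k$ can be computed with a number of evaluations, comparisons and arithmetic operations polynomial in $N$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:exist} there is an equilibrium $(x^*,\mu^*)$ for $(Q,c)$. Its violation is at most $\frac12$ with respect to each of the integer vectors $b$ and $b+\mathbf 1_k$. In each case Lemma~\ref{lem:round} gives an integral vector whose violation is at most $\frac12$, and hence zero. So
\[
x^*\in\Eq(H,Q,b)\cap\Eq(H,Q,b+\mathbf 1_k).
\]
In Lemma~\ref{lem:jump}, note that $a_i>0$ implies $x_i<h_i$ for $i\in A$, and that $a_j>0$ implies $x_j>l_j$ for $j\in B$.

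Let $(x,\mu)$ be any equilibrium for $(Q,b)$, and name the sides so that $k\in A$. By \eqref{eq:eq}, every term on the left of \eqref{eq:key} is nonnegative, and the term of $k$ is at least $a_k/2$. So $a_k\le3R/4$, which means that
\begin{equation}\label{eq:right}
\varphi_k(x_k+)\ge R/4 .
\end{equation}

Next take an equilibrium for $(Q,b+\mathbf 1_k)$ with offer profile $x^*$, and name the sides so that $k\in B$. Again every term of \eqref{eq:key} is nonnegative and the term of $k$ is at least $a_k/2$. This time the bound $a_k\le3R/4$ means that
\begin{equation}\label{eq:left}
\varphi_k(x^*_k-)\le-R/4 .
\end{equation}

By \eqref{eq:right} with $x=x^*$ and by \eqref{eq:left}, the function $\varphi_k$ jumps from a negative value to a positive value at $x^*_k$. Since $\varphi_k$ is nondecreasing, the same two inequalities give $x_k\ge x^*_k$ for every $x\in\Eq(H,Q,b)$. The bound on the number of steps is Lemma~\ref{lem:compute}.
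\end{proof}

\section{Algorithm}

We return to an arbitrary network $S$ with capacities $b\in\mathbb Z_{\ge0}^X$. The algorithm shrinks a box around an equilibrium until the value of $\mu$ can be fixed on some edge of every odd cycle. The remaining edges form a bipartite network.

\subsection{Initialization}

Set $Q=Q_0$, $F=E$ and $P=\emptyset$. The edges in $F$ are {\bf open}. The others are {\bf settled}, with value $1$ if they are in $P$ and value $0$ if they are not. We write $[l_i,h_i]$ for the current intervals of $Q$.

\subsection{Iteration}

While $F$ contains an odd cycle, do the following.
\begin{enumerate}
\item Choose an odd cycle $C$ in $F$, and let $y$ be the answer to the cycle query for $C$.
\item For each node $k$ of $C$ in turn, if $l_k<y_k<h_k$, run this test.
\begin{enumerate}
\item Compute the least offer of $k'$ for $(\widehat S,\widehat Q,\widehat b)$. If it exceeds $y_k$, the test fails.
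\item Otherwise compute the least offer of $k''$ for $(\widehat S,\ \widehat Q\cap\{x_{k'}\le y_k\},\ \widehat b)$. The test fails if it exceeds $y_k$, and succeeds if it does not.
\end{enumerate}
If the test succeeds, set $h_k=y_k$. If it fails, set $l_k=y_k$.
\item Call a node $k$ of $C$ {\bf low} if $h_k\le y_k$, and {\bf high} otherwise. Since $C$ is odd, it has an edge whose ends are both low or both high. Remove one such edge from $F$, and add it to $P$ if its ends are low.
\end{enumerate}
When $H=(X,F)$ is bipartite, finish as follows.
\begin{enumerate}
\setcounter{enumi}{3}
\item Set $Q'=Q$. For each node $k$ in turn, compute the least offer of $k$ for $(H,Q',b-d_P)$, and shrink the interval of $k$ in $Q'$ to that single value. Let $x$ be the one point left in $Q'$.
\item Among the matchings for $b$ that are compatible with $x$, find a matching $M$ of least {\bf deficiency}
\[
\sum_{i:\,x_i>0}\big(b_i-d_M(i)\big).
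\]
Put $b^\circ_i=d_M(i)$ if $x_i>0$, and $b^\circ_i=b_i$ otherwise. Output $b^\circ$ and $M$, with the splits given by Lemma~\ref{lem:stable}.
\end{enumerate}

\subsection{Convergence}

Each iteration settles an edge, so there are at most $m$ iterations. We show that the profile $x$ belongs to an equilibrium, and then that any equilibrium determines the instability.

\begin{proposition}\label{prop:invariant}
The following hold throughout the iterations.
\begin{enumerate}
\item $\Eq(S,Q,b)\subseteq\Eq(S,Q_0,b)$.
\item At every point of $Q$, no edge settled with value $1$ is unprofitable, and no edge settled with value $0$ is profitable.
\end{enumerate}
\end{proposition}

\begin{proof}
Both claims hold at the start. Consider a test in step 2. If part (b) is reached, then by the first part of Lemma~\ref{lem:box} the equilibrium profiles considered there are the points of $\Eq(\widehat S,\widehat Q,\widehat b)$ with $x_{k'}\le y_k$. So the test succeeds exactly when some point of $\Eq(\widehat S,\widehat Q,\widehat b)$ has both $x_{k'}\le y_k$ and $x_{k''}\le y_k$. By the second part of Lemma~\ref{lem:box}, this happens exactly when some point of $\Eq(S,Q,b)$ has $x_k\le y_k$. The set $\Eq(S,Q,b)$ is nonempty, so it meets the new box whether the test succeeds or fails. The first part of Lemma~\ref{lem:box} now shows that the first claim is preserved.

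After step 2, every high node $k$ has $l_k\ge y_k$. Let $\{i,j\}$ be the edge settled in step 3, and let $x\in Q$. If both ends are low, then $x_j\le y_j=v_{ij}(y_i)\le v_{ij}(x_i)$. If both are high, the reverse inequalities hold. The box only shrinks afterwards, so the second claim is preserved.
\end{proof}

\begin{proposition}\label{prop:equilibrium}
The profile $x$ found in step 4 lies in $\Eq(S,Q_0,b)$.
\end{proposition}

\begin{proof}
Each box in step 4 contains an equilibrium profile for the box before it. By Lemmas~\ref{lem:exist} and~\ref{lem:box}, it follows that $x\in\Eq(H,Q,b-d_P)$. Take a vector $\mu\in[0,1]^F$ that witnesses this, and extend it to $E$ by the values of the settled edges. The extension is compatible with $x$ by the second claim of Proposition~\ref{prop:invariant}, and its degrees are larger by $d_P$. So $x\in\Eq(S,Q,b)$, and the first claim of Proposition~\ref{prop:invariant} applies.
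\end{proof}

For unit capacities, the part of the next statement that concerns $\gamma=0$ corresponds to the dichotomy of Alkan and Tuncay \cite{AT}.

\begin{proposition}\label{prop:deficiency}
For every $x\in\Eq(S,Q_0,b)$, there is a matching compatible with $x$, and the least deficiency of such a matching is $\gamma(S,b)$.
\end{proposition}

\begin{proof}
Since $x$ belongs to an equilibrium, each node $i$ meets at most $b_i$ profitable edges. So the profitable edges form a compatible matching.

Let $M$ be any compatible matching, and define $b^\circ$ as in step 5. Then $(x,M)$ is an equilibrium for $(Q_0,b^\circ)$, so by Lemma~\ref{lem:stable} there is a stable weighted matching for $b^\circ$. The deficiency of $M$ equals $\|b-b^\circ\|_1$ and is therefore at least $\gamma(S,b)$.

Conversely, let $b'$ attain the minimum in the definition of $\gamma(S,b)$. By Lemma~\ref{lem:stable} there is an equilibrium $(x',\mu')$ for $(Q_0,b')$ with $\mu'$ integral. Apply Lemma~\ref{lem:exchange} with $Q'=Q=Q_0$, and then Lemma~\ref{lem:round}. This gives a set $M\subseteq E$ compatible with $x$ such that $\viol_{Q_0,b}(x,M)\le\gamma(S,b)$.

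Suppose that $d_M(i)>b_i$ for some $i$. Then $x_i<W$, and $M$ contains a tight edge at $i$. Deleting this edge preserves compatibility. It lowers the violation at $i$ by one and raises the violation at the other end by at most one. After such deletions $M$ is a matching, and its violation, which is still at most $\gamma(S,b)$, is its deficiency.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $S$ be any network with $n$ nodes and $m$ edges, with capacities $b\in\mathbb Z_{\ge0}^X$ and with continuous, strictly increasing payoffs as in Section 2.1.
\begin{enumerate}
\item The algorithm outputs capacities $b^\circ\le b$ with $\|b-b^\circ\|_1=\gamma(S,b)$, together with a stable weighted matching for $b^\circ$. In particular, $b^\circ=b$ if and only if there is a stable weighted matching for $b$.
\item It makes at most $m$ cycle queries. Its number of evaluations, comparisons and arithmetic operations is bounded by a polynomial in $n$ that does not depend on the payoffs.
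\item If $S$ is bipartite, then $b^\circ=b$ and no cycle query is made.
\item If the payoffs are piecewise linear and given by rational breakpoints, then the algorithm, including its evaluations and cycle queries, runs in strongly polynomial time.
\end{enumerate}
\end{Theorem}

\begin{proof}
The first claim follows from Propositions~\ref{prop:equilibrium} and~\ref{prop:deficiency} and Lemma~\ref{lem:stable}.

For the second claim, each of the at most $m$ iterations makes one cycle query and computes at most $2n$ least offers. Step 4 computes $n$ more. Each of these computations takes place in a bipartite network with at most $2n$ nodes and $2m$ edges, so Theorem~\ref{thm:least} applies. By Lemma~\ref{lem:compute}, the total number of evaluations is $O(m^2n^{13}\log n)$. In step 5 we take all profitable edges, and then choose a set of tight edges of maximum weight within the remaining capacities. Here the weight of an edge is the number of its ends with a positive offer. This is a maximum-weight simple $b$-matching problem, which can be solved in strongly polynomial time \cite[Chapter 33]{Schrijver}.

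For the third claim, a bipartite network has no odd cycle. Also $\gamma(S,b)=0$ by Lemmas~\ref{lem:exist}, \ref{lem:round} and~\ref{lem:stable}.

For the fourth claim, let $K$ be the total number of breakpoints and $L$ the bit length of the input. The functions $v_{ij}$ are piecewise linear with $O(K)$ pieces in total, and their coefficients have $O(L)$ bits. An evaluation takes $O(K)$ operations. To answer a cycle query, pull the breakpoints of all edges of the cycle back to its first node and sort them. The composition around the cycle is affine on each of the $O(K)$ resulting intervals. We locate the interval that contains its fixed point and solve one linear equation. So the total number of operations is polynomial in $n$ and $K$, and the answers to cycle queries have bit length polynomial in $L$.

Every other offer that the algorithm handles is obtained from $0$, $W$ or the answer to a cycle query by a chain of evaluations. Such a chain grows by at most one in each round of the label update, so its length is polynomial in $n$. Each evaluation applies an affine map with $O(L)$-bit coefficients, and so adds $O(L)$ bits. The labels have $O(\log n)$ bits. Thus all numbers have bit length polynomial in $L$.
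\end{proof}

Finally, cycle queries cannot be dispensed with, even if we only want to know whether a stable weighted matching exists.

\begin{proposition}\label{prop:necessary}
There is a network with six nodes and unit capacities on which no deterministic algorithm that accesses the payoffs through a bounded number of evaluations alone decides, for all payoffs, whether a stable weighted matching exists.
\end{proposition}

\begin{proof}
Join two disjoint triangles by one edge, the bridge, with pareto payoff function $1-t$. Give all edges of the first triangle the function $f$ and all edges of the second the function $\tilde f$, where $f$ and $\tilde f$ are decreasing involutions of $[0,1]$. Such a function $f$ arises from weight $1$ and the payoffs $s$ and $f(1-s)$ for a share $s$ at the two ends.

Let $\tau$ and $\tilde\tau$ be the fixed points of $f$ and $\tilde f$, and let $x$ equal $\tau$ on the first triangle and $\tilde\tau$ on the second. If $\tau+\tilde\tau<1$, then $x$ and the unique perfect matching form an equilibrium, so $\gamma=0$. If $\tau+\tilde\tau>1$, the bridge is unprofitable, and $x$ forms an equilibrium with the value $\frac12$ on every triangle edge. Then $\gamma=2$ by Proposition~\ref{prop:deficiency}.

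An adversary keeps an interval $(\alpha,\beta)$, initially $(0,1)$. For $t$ outside this interval it has fixed $f(t)$, with $f(\alpha)=\beta$, and it has fixed $\tilde f(1-t)=1-f(t)$. When asked for $f(t)$ or $\tilde f(1-t)$ with $t\in(\alpha,\beta)$, it chooses $\alpha<\alpha'<\beta'<\beta$ with $t\notin[\alpha',\beta']$. It lets $f$ exchange $[\alpha,\alpha']$ and $[\beta',\beta]$ by a decreasing affine map and its inverse, answers the query, and continues with $(\alpha',\beta')$. After any finite number of queries, $f$ and $\tilde f$ can be completed with any $\tau\in(\alpha,\beta)$ and, independently, any $\tilde\tau\in(1-\beta,1-\alpha)$. Both answers are therefore still possible.
\end{proof}

\section{Conclusions}

With continuous, strictly increasing payoffs, the stable matching problem in an arbitrary capacitated network can be solved exactly with polynomially many evaluations and at most one cycle query per edge. When no stable weighted matching exists, the same computation gives a smallest change of capacities that creates one, and this change can be made by reductions alone.

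Strict monotonicity is essential. Give every edge weight $2$, and let $u_i(j,s)=\kappa_{ij}\min\{s,1\}$ with $\kappa_{ij}>0$. A stable weighted matching for unit capacities then exists exactly when the roommates instance with the scores $\kappa_{ij}$, which may contain ties, has a weakly stable matching. Deciding this is NP-complete \cite{Ronn}.

The degree of our polynomial is large, and most of it comes from the slow contraction and the fine rounding in Lemma~\ref{lem:compute}. Theorem~\ref{thm:least} applies to every steady label profile, so any faster way of finding one would speed up the whole algorithm. We do not know whether a running time close to that of the Hungarian method is possible.

\begin{thebibliography}{99}

\bibitem{AZM} S. Agrawal, M. Zadimoghaddam and V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. In \emph{ICML}, 2018.

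\bibitem{AJM} S. Alaei, K. Jain and A. Malekian. Competitive equilibria in two sided matching markets with non-transferable utilities. arXiv:1006.4696.

\bibitem{AG} A. Alkan and D. Gale. The core of the matching game. \emph{Games and Economic Behavior}, 1990.

\bibitem{AT} A. Alkan and A. Tuncay. Pairing games and markets. Fondazione Eni Enrico Mattei Working Paper 2014.48, 2014.

\bibitem{ABR} E. R. Arunachaleswaran, S. Barman and N. Rathi. Fully polynomial-time approximation schemes for fair rent division. arXiv:1807.04163.

\bibitem{BEF} E. Balkanski, C. En and Y. Faenza. An algorithm for the assignment game beyond additive valuations. arXiv:2406.13620.

\bibitem{BKPW} P. Bir\'o, W. Kern, D. Paulusma and P. Wojuteczky. The stable fixtures problem with payments. arXiv:1508.06420.

\bibitem{L1} Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

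\bibitem{CK} V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica}, 1981.

\bibitem{DG} G. Demange and D. Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 1985.

\bibitem{DHW} P. D\"utting, M. Henzinger and I. Weber. An expressive mechanism for auctions on the web. In \emph{WWW}, 2011.

\bibitem{GM} F. Glitzner and D. Manlove. Unsolvability and beyond in many-to-many non-bipartite stable matching. arXiv:2505.11456.

\bibitem{HN} D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM Journal on Computing}, 1994.

\bibitem{Irving} R. W. Irving. An efficient algorithm for the ``stable roommates'' problem. \emph{Journal of Algorithms}, 1985.

\bibitem{IS} R. W. Irving and S. Scott. The stable fixtures problem: a many-to-many extension of stable roommates. \emph{Discrete Applied Mathematics}, 2007.

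\bibitem{KT} J. Kleinberg and \'E. Tardos. Balanced outcomes in social exchange networks. In \emph{STOC}, 2008.

\bibitem{KS} Z. K. Koh and L. Sanit\`a. Stabilizing weighted graphs. arXiv:1709.01982.

\bibitem{MOP} A. Mani, A. Ozdaglar and A. Pentland. Generalized stable matching in bipartite networks. arXiv preprint, November 2010.

\bibitem{Megiddo} N. Megiddo. Towards a genuinely polynomial algorithm for linear programming. \emph{SIAM Journal on Computing}, 1983.

\bibitem{Quinzii} M. Quinzii. Core and competitive equilibria with indivisibilities. \emph{International Journal of Game Theory}, 1984.

\bibitem{Ronn} E. Ronn. NP-complete stable matching problems. \emph{Journal of Algorithms}, 1990.

\bibitem{SV} L. Sanit\`a and L. Verberk. Capacitated network bargaining games: stability and structure. arXiv:2311.09904.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

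\bibitem{SS} L. S. Shapley and M. Shubik. The assignment game I: the core. \emph{International Journal of Game Theory}, 1971.

\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. \emph{SIAM Journal on Computing}, 2012.

\bibitem{Tan} J. J. M. Tan. A maximum stable matching for the roommates problem. \emph{BIT}, 1990.

\end{thebibliography}

\end{document}
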